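# EMKDE: Energy-Matched Kernel Density Estimation and the Exact Price of Tuning a Sliding Window on Dependent Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding window density estimators are usually tuned as if successive batches were independent. In video and panel data the same unlabeled objects reappear, and their persistence can be mistaken for structure in the density. We determine what this ambiguity costs. We assume that the densities are square integrable, that each batch holds at least two pairwise independent points, and that the dependence between two batches vanishes as their lag grows, at any unknown rate. Neither smoothness nor slow drift is assumed. We construct a real-time estimator, the energy-matched kernel density estimator (EMKDE), and compare it with Gaussian-kernel sliding window estimators whose bandwidths exceed a prescribed floor. Its long-run average mean integrated squared error (MISE) is at most four times that of any such estimator with exponential weights and a common bandwidth. For other weights and bandwidths the factor is $4/(1-r)^2$, whenever the ripple $r$ of their frequency response is below one. At every such $r$ and every batch size of at least two, no estimator attains a smaller factor, even offline. With one point per batch, no finite factor is attainable.

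## 1 Introduction

Consider tracking the size distribution of nanoparticles from a microscope video [2], the application behind the temporal adaptive kernel density estimator (TAKDE) of Wang, Ding and Shahrampour [1]. The data have three features. (1) A frame shows only a few particles, so past frames must be used. (2) The density changes in an unknown way, so the weights of past frames must be learned as the video runs. (3) The same particles generally stay in view for many frames, while the estimator receives only an unlabeled list of sizes.

The third feature changes the tuning problem. A bump that survives for a hundred frames may belong to the density, or it may be one particle seen a hundred times. Validating against the next frame rewards an estimator for reproducing the bump in both cases. This paper asks how close one can come to the best sliding window when the two explanations cannot be separated.

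Existing theory for dynamic densities largely assumes independence across time. TAKDE [1] minimizes an asymptotic MISE bound derived under that assumption, improving on heuristic weights such as those of [3]. Minimax rates under drift [4] and adaptive window selection [5] use it too. Brock and Nagler [6] allow both drift and mixing. They bound the learning error uniformly over weights, in terms of the mixing coefficients, and analyze the drift error separately. Khodadadian [7] quantifies the effect of correlated noise on a tuned tracker.

A second line of work studies smoothing under dependence. Cross-validation [8] can fail badly for a trend with correlated errors [9], [10]. Remedies restrict the error process and the trend so that they can be told apart [10], [11]. Bandwidth selection for dependent samples is well developed when the density is static [12], [13]. If independent units carry labels, one can leave out a whole trajectory [14]. Recovering the dependence itself after labels are lost is studied in [15]. To our knowledge, none of these results gives a finite factor against the best sliding window when the drift, the dependence and the labels are all unknown.

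In this paper we find the best possible factor. It is $4/(1-r)^2$, where $r<1$ is the ripple of the competing estimator, defined in (3). The setting is time-averaged MISE, Gaussian kernels with a bandwidth floor, pairwise independence within batches of size at least two, and dependence that vanishes at long lags.

- One real-time algorithm, whose output is always a probability density, attains this factor for all $r$ simultaneously (Theorem 1 and Corollary 1).
- The factor is $4$ for exponential or polynomial weights with a common bandwidth. For any non-increasing weights it is below $12$ with a common bandwidth and below $90$ with arbitrary bandwidths (Proposition 1).
- The factor $4/(1-r)^2$ cannot be lowered at any $r$, and no finite factor exists for batches of size one. For independent particles whose labels are lost, the optimal factor tends to $4/(1-r)^2$ as the batch size grows (Theorem 2).

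The method rests on one observation. Pairs of points within a batch reveal the total energy of the signal, although they do not reveal its time scale. We attribute that energy to the slowest components of the data and train the window to reproduce them. This adapts the discrepancy principle [16]. For spectral cut-off in white noise, Blanchard, Hoffmann and Reiß [17] analyze that principle through a balanced oracle whose risk is within a factor of two of the best. Our weight update is the fixed-share algorithm [18] applied to random Fourier frequencies [19]. The lower bound exploits an ambiguity akin to the one between heterogeneity and clustering in point processes [20].

Section 2 sets up the problem. Section 3 designs EMKDE and proves its upper bound. Section 4 evaluates the bound for common weights and proves that it is optimal. Section 5 concludes.

## 2 Preliminaries

### 2.1 Sliding Window Estimators: A Brief Overview

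At time $t$ we receive a batch $\mathbf x^{(t)}=(x^{(t)}_1,\dots,x^{(t)}_{n_t})$ of points in $\mathbb R^d$. Let $K_\sigma$ be the $N(0,\sigma^2I)$ density and let
$$\hat p_t(x;\sigma)=\frac1{n_t}\sum_{i=1}^{n_t}K_\sigma(x-x_i^{(t)}).$$
A *tuning* is a nonrandom sequence of weights $\alpha_k\ge0$ with $\sum_{k\ge0}\alpha_k=1$, together with bandwidths $\sigma_k\ge\sigma_*$. Here $\sigma_*>0$ is a prescribed floor. The corresponding estimator is
$$h_t=\sum_{k\ge0}\alpha_k\,\hat p_{t-k}(\cdot\,;\sigma_k). \tag{1}$$
Batches with $t\le0$ are copies of the first batch. This is the form studied in [1], with infinite windows allowed. A tuning may be chosen with full knowledge of the law of the stream.

We write
$$\tau_w=\sum_{k\ge w}\alpha_k,\qquad \Lambda=K_{\sigma_*}(0),\qquad \varphi(u)=e^{-\sigma_*^2|u|^2/2},\qquad d\bar u=\frac{du}{(2\pi)^d}.$$
Then $\int\varphi^{1/\beta}d\bar u=\beta^{d/2}\Lambda$ for $\beta>0$. With $\|\cdot\|$ the $L^2(\mathbb R^d)$ norm, any two mixtures of kernels with bandwidths at least $\sigma_*$ are at squared distance at most $2\Lambda$.

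At the spatial frequency $u\in\mathbb R^d$, the estimator (1) is a filter in time with response
$$H_u(\omega)=\sum_{k\ge0}\alpha_k\,e^{-\sigma_k^2|u|^2/2}\,e^{-\mathrm i\omega k}. \tag{2}$$
Its *ripple* is
$$r(h)=\sup_u\ \sup_{0\le\omega\le\omega'\le\pi}\big[\operatorname{Re}H_u(\omega')-\operatorname{Re}H_u(\omega)\big]. \tag{3}$$
The ripple measures how much the estimator can favor a faster fluctuation over a slower one.

### 2.2 Problem Formulation

**Assumption 1.** The batch sizes are nonrandom and $n_t\ge2$. Every point of batch $t$ has density $p_t\in L^2(\mathbb R^d)$, and the points of a batch are pairwise independent.

The sequence $(p_t)$ is otherwise arbitrary. We measure dependence between batches by
$$\psi(k)=\sup_t\ \sup_{|F|,|G|\le1}\big|\operatorname{Cov}\big(F(\mathbf x^{(t)}),G(\mathbf x^{(t+k)})\big)\big|\le1,$$
where $F$ and $G$ are measurable and complex valued.

**Assumption 2.** $\psi(k)\to0$ as $k\to\infty$.

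This condition concerns only pairs of batches. It allows a particle to stay frozen for any fixed number of frames, and it allows long memory. The estimator is not told $\psi$.

The risk of a sequence of estimates $\tilde p=(\tilde p_t)$ is
$$R_T(\tilde p)=\frac1T\sum_{t=1}^T\mathbb E\|\tilde p_t-p_t\|^2 .$$
A factor $\Gamma$ is *attainable at ripple $r$* if a single estimator $\tilde p$ satisfies
$$R_T(\tilde p)\le(\Gamma+o(1))\,R_T(h)+o(1),\qquad T\to\infty, \tag{4}$$
for every stream obeying Assumptions 1–2 and every tuning with $r(h)\le r$. The batches do not grow with $T$, so $R_T(h)$ typically stays bounded away from zero.

**Problem 1.** Is any finite factor attainable?

**Problem 2.** Can it be attained in real time by a proper density estimator?

**Problem 3.** What is the smallest attainable factor?

## 3 Algorithm Design

We cut time into blocks of $L$ batches. At the end of each block we build a reference sequence, which stands in for the unknown densities. We then use it to update the weights for the next block. Assumption 1 is in force throughout this section.

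### 3.1 Reference Generator

Fix a block $I$ and a frequency $u$. Define
$$\theta_t=\int e^{\mathrm iu^\top x}p_t(x)\,dx,\qquad y_t=\frac1{n_t}\sum_ie^{\mathrm iu^\top x_i^{(t)}},\qquad \xi_t=y_t-\theta_t,\qquad Q_t=\frac{n_t|y_t|^2-1}{n_t-1}.$$
The statistic $Q_t$ averages $e^{\mathrm iu^\top(x_i^{(t)}-x_j^{(t)})}$ over $i\ne j$. Hence $|Q_t|\le1$, $Q_t\le|y_t|^2$, and
$$\mathbb EQ_t=|\theta_t|^2,$$
whatever the dependence between batches.

For sequences on $I$, let $\langle z,z'\rangle_I=L^{-1}\sum_{t\in I}z_t\overline{z'_t}$, with norm $\|\cdot\|_I$. List the multiples of $2\pi/L$ in $(-\pi,\pi]$ so that $|\omega_1|\le\dots\le|\omega_L|$. Put $\tilde z_j=L^{-1}\sum_{t\in I}z_te^{-\mathrm i\omega_jt}$, so that $\|z\|_I^2=\sum_j|\tilde z_j|^2$.

A *mask* is a vector $s=(1,\dots,1,\vartheta,0,\dots,0)\in[0,1]^L$. Let $\bar Q$ be the positive part of $L^{-1}\sum_{t\in I}Q_t$. Since $0\le\bar Q\le\|y\|_I^2$, there is a smallest mask satisfying
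$$\sum_js_j|\tilde y_j|^2=\bar Q. \tag{5}$$
The *reference* $y^*$ is the sequence on $I$ with coefficients $s_j\tilde y_j$. Note that $\|y^*\|_I\le1$.

The sampling error will be expressed through
$$\kappa_L=\min\Big\{1,\frac2L\sum_{k=0}^{L-1}\psi(k)\Big\},\qquad \varepsilon_L=\sqrt{\kappa_L}\,\log_2\frac4{\kappa_L}.$$
Under Assumption 2, $\varepsilon_L\to0$. Write
$$q_j=|\tilde\theta_j|^2,\qquad \nu_j=|\tilde\xi_j|^2,\qquad X_j=2\operatorname{Re}\big(\tilde\theta_j\overline{\tilde\xi_j}\big),$$
so that $|\tilde y_j|^2=q_j+\nu_j+X_j$.

**Lemma 1.** *We have $\mathbb E|\bar Q-\sum_jq_j|\le\varepsilon_L/2$. For nonrandom $\zeta_j\in[-1,1]$,*
$$\mathbb E\sup_{s}\Big|\sum_js_j\zeta_jX_j\Big|\le2\varepsilon_L,$$
*where the supremum is over all masks.*

*Proof.* Let $F_t$ be a function of batch $t$ bounded by one, and let $g_t$ be nonrandom. Expanding the square and using $2|g_tg_{t'}|\le|g_t|^2+|g_{t'}|^2$ gives
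$$\mathbb E|\langle g,F-\mathbb EF\rangle_I|^2\le\kappa_L\|g\|_I^2. \tag{6}$$
Taking $F=Q$ and $g=1$ proves the first claim, because $\sqrt{\kappa_L}\le\varepsilon_L/2$.

For the second claim we use the dyadic argument of Rademacher and Menshov. Since $\sum_jq_j\le1$, we can lay consecutive intervals $E_j$ of lengths $q_j$ in $[0,1]$, starting at $0$. Let $\Phi=\zeta_j\tilde\theta_j\overline{\tilde\xi_j}/q_j$ on each nonempty $E_j$, and $\Phi=0$ elsewhere. Every sum in the claim equals $2\operatorname{Re}\int_0^x\Phi$ for some $x\in[0,1]$. Moreover,
$$\mathbb E\int|\Phi|^2\le\mathbb E\|\xi\|_I^2\le1.$$

For a fixed interval $E$, we have $\int_E\Phi=\langle g,\xi\rangle_I$, where $\tilde g_j=\zeta_j\tilde\theta_j|E\cap E_j|/q_j$ (zero if $q_j=0$). As $\|g\|_I^2\le|E|$, inequality (6) gives $\mathbb E|\int_E\Phi|^2\le\kappa_L|E|$. Thus the maximum of $|\int_E\Phi|$ over the dyadic intervals of one level has expectation at most $\sqrt{\kappa_L}$.

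For $x<1$, the interval $[0,x]$ consists of at most one dyadic interval from each level $1,\dots,\ell$ and a remainder shorter than $2^{-\ell}$. Applying Cauchy–Schwarz to the remainder, and continuity at $x=1$, we get
$$\mathbb E\sup_x\Big|\int_0^x\Phi\Big|\le\ell\sqrt{\kappa_L}+2^{-\ell/2}.$$
Choose $\ell=\lceil\log_2(1/\kappa_L)\rceil$. ∎

The next lemma is the key step. It shows that every good sliding window is close to the reference, even though the reference is built without knowing which window is good.

**Lemma 2.** *Let $h$ have ripple at most $r<1$, and put $C=\big(\frac{1+r}{1-r}\big)^2$. Let $v_t$ be the Fourier transform of $h_t$ at $u$. For $1\le w\le L$,*
$$\mathbb E\|y^*-v\|_I^2\le C\,\mathbb E\|v-\theta\|_I^2+16C\big(\varepsilon_L+\tau_w+\sqrt{w/L}\big).$$

*Proof.* Put $H_j=H_u(\omega_j)$, $A_j=|1-H_j|^2$ and $B_j=|H_j|^2$. The function $\operatorname{Re}H_u$ is even, so for $j\le j'$,
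$$A_j+B_{j'}-B_j-A_{j'}=2\operatorname{Re}(H_{j'}-H_j)\le2r,$$
$$B_j+A_{j'}\ge\tfrac12\big(\operatorname{Re}H_j+1-\operatorname{Re}H_{j'}\big)^2\ge\tfrac12(1-r)^2 .$$
Since $C=1+4r/(1-r)^2$, these imply
$$A_j+B_{j'}\le C\,(B_j+A_{j'})\qquad(j\le j'). \tag{7}$$

Let $v^\circ$ have coefficients $H_j\tilde y_j$. This is the filter (2) applied circularly within $I$. By convexity,
$$\|y^*-v^\circ\|_I^2=\sum_j|\tilde y_j|^2|s_j-H_j|^2\le\sum_j(q_j+\nu_j+X_j)\big[s_jA_j+(1-s_j)B_j\big]. \tag{8}$$

Choose $j_*$ such that $s_j=1$ for $j<j_*$ and $s_j=0$ for $j>j_*$. Set $\lambda=\max_{j\le j_*}(A_j-CB_j)$. Then $|\lambda|\le4C$, and (7) yields
$$A_j\le CB_j+\lambda\quad(j\le j_*),\qquad B_j\le CA_j-\lambda\quad(j\ge j_*).$$
Apply the first bound to the terms $s_j\nu_jA_j$ in (8), and the second to the terms $(1-s_j)q_jB_j$. The total coefficient of $\lambda$ is
$$\sum_js_j\nu_j-\sum_j(1-s_j)q_j=\bar Q-\sum_jq_j-\sum_js_jX_j,$$
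by (5). Therefore
$$\begin{aligned}\|y^*-v^\circ\|_I^2\le{}&C\sum_j(q_jA_j+\nu_jB_j)+\lambda\Big(\bar Q-\sum_jq_j-\sum_js_jX_j\Big)\\&+\sum_jX_jB_j+\sum_js_jX_j(A_j-B_j).\end{aligned}$$

We have $\mathbb EX_j=0$, $|A_j-B_j|\le3$, and $\mathbb E\sum_j(q_jA_j+\nu_jB_j)=\mathbb E\|v^\circ-\theta\|_I^2$. Lemma 1 now gives
$$\mathbb E\|y^*-v^\circ\|_I^2\le C\,\mathbb E\|v^\circ-\theta\|_I^2+16C\varepsilon_L .$$

Finally, $|v_t-v_t^\circ|\le2\tau_w$ except at the first $w-1$ times of $I$, where the difference is at most $2$. So $\|v-v^\circ\|_I\le2(\tau_w+\sqrt{w/L})$. The sequences $y^*,\theta,v,v^\circ$ all have norm at most one. Replacing $v^\circ$ by $v$ thus changes each squared distance by at most $8(\tau_w+\sqrt{w/L})$, which proves the lemma. ∎

### 3.2 Bandwidth and Weight Generator

Fix a window cap $w\le L$, a grid size $J$, and a number of blocks $M\ge2$. The candidate bandwidths are $\bar\sigma_l=\sigma_*(J/l)^{1/d}$ for $1\le l\le J$, so that $K_{\bar\sigma_l}(0)=\Lambda l/J$. During block $I_b$ we output
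$$\hat h_t=\sum_{k=0}^{w-1}\sum_{l=1}^Ja^b_{kl}\,\hat p_{t-k}(\cdot\,;\bar\sigma_l), \tag{9}$$
where $a^b$ is a probability vector. Let $\hat v_t(u)$ denote the Fourier transform of $\hat h_t$.

For each block, draw $U_b\sim N(0,\sigma_*^{-2}I)$ independently of the stream and of the earlier draws. Evaluating all sequences at $u=U_b$, set
$$G^b_{kl}=e^{-(\bar\sigma_l^2-\sigma_*^2)|U_b|^2/2}\operatorname{Re}\langle\hat v-y^*,\,y_{\cdot-k}\rangle_{I_b}\in[-2,2]. \tag{10}$$
With $\eta=M^{-1/2}$, update
$$a^{b+1}_{kl}=\Big(1-\frac1M\Big)\frac{a^b_{kl}e^{-\eta G^b_{kl}}}{\sum_{k',l'}a^b_{k'l'}e^{-\eta G^b_{k'l'}}}+\frac1{wJM}. \tag{11}$$

We include the standard regret argument for this update [18].

**Lemma 3.** *Let $a^1$ be uniform. For any run of $M'$ consecutive blocks and any probability vector $a$,*
$$\sum_b(a^b-a)^\top G^b\le\sqrt M\,\big(\ln(wJM)+4M'/M\big).$$

*Proof.* By Hoeffding's lemma, the logarithm of the normalizing sum in (11) is at most $-\eta(a^b)^\top G^b+2\eta^2$. Also $\ln(1-1/M)\ge-2/M$. Hence
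$$\ln a^{b+1}_{kl}-\ln a^b_{kl}\ge\eta\big((a^b)^\top G^b-G^b_{kl}\big)-4/M .$$
Sum over the run, use $1/(wJM)\le a^b_{kl}\le1$, and average over $(k,l)$ with weights $a$. ∎

### 3.3 The Complete Algorithm

> **Algorithm 1: Energy-Matched Kernel Density Estimator (EMKDE)**
>
> **Input:** floor $\sigma_*$, window cap $w$, grid size $J$, block length $L$, number of blocks $M$.
>
> Set $a^1$ uniform. **For** $b=1,\dots,M$:
>
> 1. Draw $U_b$.
> 2. As each batch of $I_b$ arrives, output (9) and record $y_t$ and $Q_t$ at $U_b$.
> 3. **Reference generator:** at the end of the block, solve (5) and form $y^*$.
> 4. **Bandwidth and weight generator:** compute (10) and apply (11).

Every output is a probability density and uses only the batches received so far. For batches of size at most $n$, fast Fourier transforms reduce the cost of learning to $O(ndL+L\log L+wJ)$ operations per block. The memory is $O(w)$ batches and $O(L+wJ)$ numbers. Evaluating (9) at a point takes at most $nwJ$ kernel evaluations.

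### 3.4 Mean Integrated Squared Error Upper Bound

The competing estimator is allowed to change its tuning over time.

**Theorem 1.** *Let Assumption 1 hold and let $T=ML$. Let $h$ have the form (1), with a tuning that is constant on each of $S$ nonrandom intervals covering $\{1,\dots,T\}$. Suppose each of these tunings has ripple at most $r<1$ and satisfies $\tau_w\le\tau$. Put*
$$\delta=\min\Big\{1,\ \varepsilon_L+\sqrt{\frac wL}+\tau+\frac1J+\frac{S\ln(ewJM)}{\sqrt M}\Big\}.$$
*Then, for every $T'\le T$, EMKDE satisfies*
$$\Big(\sum_{t\le T'}\mathbb E\|\hat h_t-p_t\|^2\Big)^{1/2}\le\frac2{1-r}\left[\Big(\sum_{t\le T'}\mathbb E\|h_t-p_t\|^2\Big)^{1/2}+8\Big(T\Lambda\,\delta\ln^{d/2}\frac e\delta\Big)^{1/2}\right].$$

*Proof.* Put $\beta=\ln(e/\delta)\ge1$ and take $C$ from Lemma 2. We will show that
$$\sum_{t\le T'}\mathbb E\|\hat h_t-h_t\|^2\le C\sum_{t\le T'}\mathbb E\|h_t-p_t\|^2+64\,CT\Lambda\delta\beta^{d/2}. \tag{12}$$
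The theorem then follows from Minkowski's inequality and the identity $1+\sqrt C=2/(1-r)$. If $\delta=1$, inequality (12) follows from $\|\hat h_t-h_t\|^2\le2\Lambda$, so assume $\delta<1$.

Call a block *good* if it lies in $\{1,\dots,T'\}$ and within one of the $S$ intervals. At most $S$ other blocks meet $\{1,\dots,T'\}$. They contribute at most $2\Lambda SL$ to the left side of (12).

On a good block $I=I_b$, at every frequency $u$,
$$\|\hat v-v\|_I^2=\underbrace{\|y^*-v\|_I^2-\|y^*-\hat v\|_I^2}_{D_b(u)}+2\operatorname{Re}\langle\hat v-y^*,\hat v-v\rangle_I. \tag{13}$$

*The term $D_b$.* Since $|v_t|,|\hat v_t|\le\varphi(u)$, we have $|D_b(u)|\le5\varphi(u)$. Combining this with Lemma 2,
$$\mathbb ED_b(u)-C\,\mathbb E\|v-\theta\|_I^2\le16C\min\{\delta,\varphi(u)\}\le16C\delta^{1-1/\beta}\varphi(u)^{1/\beta}\le16eC\delta\,\varphi(u)^{1/\beta}.$$
The last expression integrates to $16eC\Lambda\delta\beta^{d/2}$.

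*The inner product.* Round the tuning of $h$ to an estimator of the form (9). Move the weight of all ages $k\ge w$ to age zero with bandwidth $\sigma_*$. Replace each remaining $\sigma_k$ by the largest grid bandwidth not exceeding it. Denote the resulting weight vector by $a$ and the resulting Fourier transform by $v^a$.

Gaussian transforms are ordered by bandwidth, so the $L^1(d\bar u)$ distance between two of them equals the difference of the kernels at zero. Consequently,
$$\int\sup_{t\in I}|v_t-v^a_t|\,d\bar u\le\Lambda(2\tau+1/J).$$
The variable $U_b$ has density $\varphi/\Lambda$ with respect to $d\bar u$, and it is independent of the stream and of $a^b$. Using $\|\hat v-y^*\|_I\le2$ and (10), we obtain
$$\mathbb E\int\operatorname{Re}\langle\hat v-y^*,\hat v-v\rangle_I\,d\bar u\le\Lambda\,\mathbb E\big[(a^b-a)^\top G^b\big]+\Lambda(4\tau+2/J).$$
The good blocks form at most $S$ runs with constant $a$. By Lemma 3, the terms $(a^b-a)^\top G^b$ sum to at most $\sqrt M(S\ln(wJM)+4)$.

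Now integrate (13), multiply by $L$, sum over the good blocks, and apply Plancherel's identity. Including the other blocks, the total remainder is at most
$$T\Lambda\Big[16eC\delta\beta^{d/2}+8\tau+\frac4J+\frac{2S\ln(wJM)+8}{\sqrt M}+\frac{2S}M\Big]\le T\Lambda\big[16eC\delta\beta^{d/2}+10\delta\big].$$
This proves (12). ∎

To remove the horizon, run EMKDE in epochs $i=1,2,\dots$ with $w=J=2^i$ and $L=M=4^i$. Reset the weights at the start of each epoch and keep the past batches. Learning then costs $O(nd+\log T)$ amortized operations per batch.

**Corollary 1.** *Under Assumptions 1–2, this version of EMKDE satisfies*
$$R_T(\hat h)\le\Big(\frac4{(1-r(h))^2}+o(1)\Big)R_T(h)+o(1)$$
*for every tuning with $r(h)<1$.*

*If $\psi$ decays at some unknown polynomial rate, the floor can be removed by using $\sigma_*=1/i$ in epoch $i$. The inequality then holds for every $h$ with $r(h)<1$, $\inf_k\sigma_k>0$ and $\sum_kk\alpha_k<\infty$.*

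*Proof.* The proof of Theorem 1 uses batches before time one only through $|y_t|\le1$. It therefore applies to each epoch, and to any initial part of an epoch.

Let $\Delta_i$ be the value of $\Lambda\delta\ln^{d/2}(e/\delta)$ in epoch $i$, with $S=1$. For a fixed floor, $\Delta_i\to0$. If $T$ lies in epoch $i\ge2$, then $T\ge16^{i-1}$. Minkowski's inequality across epochs gives
$$R_T(\hat h)^{1/2}\le\frac2{1-r(h)}\Big[R_T(h)^{1/2}+32\Big(\sum_{i'\le i}16^{i'-i}\Delta_{i'}\Big)^{1/2}\Big],$$
and the last sum tends to zero.

In the second setting, $\Lambda=O(i^d)$ while $\delta$ decays geometrically in $i$, so again $\Delta_i\to0$. The finitely many epochs with $1/i>\inf_k\sigma_k$ contribute $O(1/T)$ to the risk. ∎

This answers Problems 1 and 2.

## 4 Evaluation and Optimality

### 4.1 Benchmark Weights

Write $\mathsf E_\rho$ for the exponential weights $(1-\rho)\rho^k$, $0\le\rho<1$.

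**Proposition 1.**

*(a) If the bandwidth is common to all ages and the weights are a mixture of sequences $\mathsf E_\rho$, then $r(h)=0$. This includes $\alpha_k\propto(k+1)^{-c}$ with $c>1$.*

*(b) If $\alpha_k$ is non-increasing and $\sigma_k$ is non-decreasing, then $r(h)\le2/5$. The factor in Corollary 1 is then at most $100/9$.*

*(c) If $\alpha_k$ is non-increasing and the bandwidths $\sigma_k\ge\sigma_*$ are arbitrary, EMKDE satisfies (4) with $\Gamma=90$ under Assumptions 1–2.*

*Proof.* (a) The real part of the response of $\mathsf E_\rho$ is
$$\frac{1-\rho}2\Big(1+\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}\Big),$$
which is non-increasing on $[0,\pi]$. Mixing and multiplying by a positive constant preserve this property. The polynomial weights are mixtures because $(k+1)^{-c}\propto\int_0^\infty x^{c-1}e^{-(k+1)x}dx$.

(b) The coefficients in (2) are non-increasing and sum to at most one. They are therefore a nonnegative combination of uniform windows with total mass at most one. It suffices to treat a uniform window of length $m$.

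For $m\le2$ the ripple is zero. For $m=3$ the real response is $(\cos\omega+2\cos^2\omega)/3$, whose ripple is $3/8$.

For $m\ge4$, put $N=2m-1\ge7$ and $x=N\omega/2$. The real response is $1/(2m)+F(x)$, where
$$F(x)=\frac{\sin x}{(N+1)\sin(x/N)}.$$
On $[0,\pi]$, $F$ decreases to zero, since each cosine in the response decreases there. The denominator is at least $x(1+1/N)(1-x^2/(6N^2))$. This expression is concave in $1/N$, so it is minimized at $1/N=0$ or $1/N=1/7$. Hence the denominator is at least $0.98x$ for $x\le2\pi$, and at least $0.79x$ for $x\le3\pi$. It is also increasing up to $x=N\pi/2$.

Using $-0.22\le\sin x/x\le0.13$ for $x\ge\pi$, we find $-0.23\le F\le0.17$ on $[\pi,N\pi/2]$. The ripple is thus at most $2/5$.

(c) The ripple enters the upper bound only through (7), and the resulting factor is $(1+\sqrt C)^2$. Let $\epsilon=1-H_u(0)$. Then $|H_0-H_u|\le\epsilon$ and $|1-H_u|\ge\epsilon$ at all $\omega$. Applying (b) to $H_0$ gives, for $j\le j'$,
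$$\tfrac35\le|H_j|+|1-H_{j'}|+2\epsilon\le|H_j|+3|1-H_{j'}|\le\sqrt{10}\,(B_j+A_{j'})^{1/2}.$$
The triangle inequality in $\mathbb C^2$ gives $(A_j+B_{j'})^{1/2}\le\sqrt2+(B_j+A_{j'})^{1/2}$. So (7) holds with $\sqrt C=1+\frac53\sqrt{20}$, and $(1+\sqrt C)^2<90$. ∎

### 4.2 Lower Bound

An *anonymous particle stream* consists of $n$ independent, identically distributed trajectories, whose positions at each time are listed in a fresh, uniformly random order. In the next theorem the estimator may be randomized and may see the entire stream, including the future.

**Theorem 2.** *Fix $d\ge1$, $\sigma_*>0$, $r\in[0,1)$ and a constant batch size $n$.*

*(a) If $n\ge2$, every factor attainable at ripple $r$ satisfies $\Gamma\ge4/(1-r)^2$. The bound $\Gamma\ge4$ holds even if (4) is required only against exponential weights with a common bandwidth.*

*(b) If $n\ge2$ and (4) is required at ripple $r$ only for anonymous particle streams obeying Assumptions 1–2, then*
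$$\sqrt\Gamma\ge\frac{2-\chi_n}{1-r+\chi_n},\qquad\chi_n=\sqrt{\frac8{n-1}}.$$

*(c) If Assumption 1 is changed to allow $n=1$, no finite factor is attainable, even against exponential weights with a common bandwidth.*

*All streams used in the proof have infinitely differentiable densities and geometrically decaying $\psi$.*

*Proof.* We build data driven by two hidden processes. Either one can serve as the drift of the density, with the other acting as dependent sampling noise.

**Step 1: ingredients.** Let $f$ be the $N(0,\varsigma^2I)$ density and let $g(x)=f(x)\sin(u_0^\top x)$. Then $f_c=f+cg$ is a density for $|c|\le1$.

Let $V$ and $V''$ be independent stationary symmetric Markov chains on $\{\pm1\}$, with lag-$k$ correlations $\lambda^k$ and $(\lambda')^k$. Put $V'_t=\mathrm{sq}_tV''_t$, where the nonrandom square wave $\mathrm{sq}$ alternates between $P$ values $+1$ and $P$ values $-1$.

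We index all processes by $\mathbb Z$. The convention for $t\le0$ in (1) changes $h_t$ by a vanishing amount and can be ignored. For a real or $L^2$-valued process, write
$$[\![z]\!]=\limsup_T\Big(\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2\Big)^{1/2}.$$

Steps 2 and 3 each give an amplitude $\gamma>0$ and a number $\zeta\ge0$, independent of $\varsigma,u_0,P,\lambda,\lambda'$. They also give a joint law of hidden signs and batches with the following properties, where $D=\gamma\|g\|$.

- **(P1)** The signs determine independent centered processes $Z$ and $Z'$ with the covariances of $V$ and $V'$.
- **(P2)** Given the signs, the batches are independent, and each point of batch $t$ has density $f_{\gamma(Z_t+Z'_t)}$.
- **(P3)** The joint law has two descriptions, A and B. In each, a random environment is drawn first, and conditionally on it the stream obeys Assumptions 1–2. The conditional densities $p^A_t$ and $p^B_t$ belong to $\{f_c\}$ and satisfy $[\![p^A-f_{\gamma Z}]\!]\le\zeta D$ and $[\![p^B-f_{\gamma Z'}]\!]\le\zeta D$.

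**Step 2: construction for (a).** Take $Z=V$ and $Z'=V'$, and choose $\gamma\in(0,1/2)$ with $\big(\frac{1+\gamma}{1-\gamma}\big)^n\le3$. Given the signs, draw the batches independently with densities
$$f_{\gamma Z_t}^{\otimes n}+f_{\gamma Z'_t}^{\otimes n}-\tfrac12\big(f_\gamma^{\otimes n}+f_{-\gamma}^{\otimes n}\big).$$
The choice of $\gamma$ makes this expression nonnegative. Its one-point marginal is the one in (P2).

Given the whole path $Z$, the sign $Z'_t$ is uniform, so batch $t$ has density $f_{\gamma Z_t}^{\otimes n}$. The conditional mean of a function of batch $t$ bounded by one is affine in $Z'_t$, with slope at most one in modulus. Hence $\psi(k)\le(\lambda')^k$. The same argument applies given $Z'$, with $\psi(k)\le\lambda^k$. Thus (P3) holds with $\zeta=0$.

**Step 3: construction for (b).** Let $z_t$ and $z'_t$ in $\{\pm1\}^n$ consist of independent copies of $V$ and $V'$, respectively. For $z\in\mathbb R^n$, let $\mathsf m_k(z)$ be the average of all products of $k$ distinct coordinates, with $\mathsf m_0=1$. For signs,
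$$\mathsf m_2=\frac{n\mathsf m_1^2-1}{n-1}.$$

Let $\mu_k$ be the moments of the uniform law on $[-\frac12,\frac12]$. For small $\epsilon>0$, define
$$c_0=1,\qquad c_1=0,\qquad c_2=\frac{\epsilon^2}{n-1}+\epsilon^{5/2}\mu_2,\qquad c_k=\epsilon^{5/2}\mu_k\quad(k\ge3).$$
We claim that, for each sign vector $z$, there is a random variable $W\in[-\frac12,\frac12]$ with
$$\mathbb EW^k=\sum_{j=0}^k\binom kj\epsilon^j\mathsf m_j(z)\,c_{k-j},\qquad1\le k\le n. \tag{14}$$

To see this, let $W^\circ$ take the values $\epsilon\,\mathsf m_1(z)(1\pm(n-1)^{-1/2})$ with equal probability. The right side of (14) equals $\mathbb E(W^\circ)^k+\epsilon^{5/2}\mu_k+O(\epsilon^3)$, with no error term for $k=1,2$. Let $W=W^\circ$ with probability $1-\epsilon^{5/2}$, and otherwise draw $W$ from a correcting density on $[-\frac12,\frac12]$. For (14), this density needs mass one and prescribed moments $\mu_k+O(\epsilon^{1/2})$, $1\le k\le n$. The unique polynomial of degree at most $n$ with these moments converges uniformly to $1$ as $\epsilon\to0$. It is therefore a density for small $\epsilon$, which proves the claim.

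In description A, the environment consists of $z$ and conditionally independent variables $W_t$ drawn according to (14) at $z_t$. Particle $i$ has the private process $z'_i$, and its position at time $t$ is drawn from $f_{W_t+\epsilon z'_{i,t}}$.

Given the environment, the trajectories are independent and identically distributed, with $p_t^A=f_{W_t}$. Also $\psi(k)=O(n(\lambda')^k)$, because the law of $(z'_t,z'_{t+k})$ is within total variation $n(\lambda')^k$ of the product of its marginals. Description B exchanges the roles of $z$ and $z'$.

If points are drawn independently from $f_{b_1},\dots,f_{b_n}$ and then shuffled, their joint density is
$$\prod_if(x_i)\sum_{E\subseteq\{1,\dots,n\}}\mathsf m_{|E|}(b)\prod_{i\in E}\sin(u_0^\top x_i).$$
For $b_i=W+\epsilon z'_i$, the binomial expansion and (14) give
$$\mathbb E\big[\mathsf m_k(b)\mid z,z'\big]=\sum_{j+j'+l=k}\frac{k!}{j!\,j'!\,l!}\,\epsilon^{j+j'}\mathsf m_j(z)\,\mathsf m_{j'}(z')\,c_l .$$
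This is symmetric in $z$ and $z'$. In both descriptions the batches are independent given the signs, so the two joint laws of signs and batches are identical.

Set $Z_t=\sqrt n\,\mathsf m_1(z_t)$, $Z'_t=\sqrt n\,\mathsf m_1(z'_t)$ and $\gamma=\epsilon/\sqrt n$. Then (P1) and (P2) hold. By (14),
$$\mathbb E(W_t-\gamma Z_t)^2=\frac{\epsilon^2}{n(n-1)}+\epsilon^{5/2}\mu_2 .$$
Hence (P3) holds with $\zeta^2=(n-1)^{-1}+n\mu_2\sqrt\epsilon$.

**Step 4: the competing windows.** Fix $\eta\in(0,1/2)$. Constants implied by $O(\eta)$ below are absolute. Choose $u_0\ne0$ with $\varphi(u_0)\ge1-\eta$, and choose $\sigma'>\sigma_*$ with $e^{-\sigma'^2|u_0|^2/2}=1/2$.

As $\varsigma\to\infty$, the Fourier transform of $f$ concentrates at $0$, that of $g$ concentrates at $\pm u_0$, and $\|g\|^2/\|f\|^2\to1/2$. We can therefore fix $\varsigma$ so that, for $\sigma\in\{\sigma_*,\sigma'\}$,
$$\|K_\sigma*f-f\|\le\eta D,\qquad\big\|K_\sigma*g-e^{-\sigma^2|u_0|^2/2}g\big\|\le\eta\|g\|.$$

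Let $h$ have such a common bandwidth $\sigma$, and weights with $\max_k\alpha_k\le\eta^2D^2/\Lambda$. By (P2), its integrated variance given the signs is at most $\Lambda\sum_k\alpha_k^2\le\eta^2D^2$. Hence
$$\big[\!\!\big[\,h-f-\gamma e^{-\sigma^2|u_0|^2/2}\big(\alpha*(Z+Z')\big)g\,\big]\!\!\big]=O(\eta)D. \tag{15}$$

Let $\mathsf C_\rho$ put weight $(1-\rho)\rho^k$ on age $2Pk$. Say that $\alpha$ *passes* $z$ if $[\![\alpha*z-z]\!]=O(\eta)$, and *removes* $z$ if $[\![\alpha*z]\!]=O(\eta)$. Choose the remaining parameters in the following order.

1. Take $\rho_1$ with $1-\rho_1\le\eta^2D^2/\Lambda$.
2. Take $P$ so large that $\mathsf E_{\rho_1}$ passes $\mathrm{sq}$.
3. Take $\rho_2\ge\rho_1$ with $(1-\rho_2)P\le\eta$. By summation by parts, every $\mathsf E_\rho$ with $\rho\ge\rho_2$ removes $\mathrm{sq}$.
4. Take $\lambda$ so close to one that $\mathsf E_{\rho_1}$ and $\mathsf E_{\rho_2}$ pass $V$.
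5. Take $\rho_3\ge\rho_2$ so close to one that $\mathsf E_{\rho_3}$ and $\mathsf C_{\rho_3}$ remove $V$. This is possible because $\operatorname{Var}\big((\alpha*V)_t\big)\le2\max_k\alpha_k/(1-\lambda)$.
6. Take $\lambda'$ so close to one that $[\![\alpha*V'-V''(\alpha*\mathrm{sq})]\!]\le\eta$ for these four filters. This is possible because the left side is at most $\sum_k\alpha_k\sqrt{2(1-(\lambda')^k)}$.

Since $\mathsf C_\rho*\mathrm{sq}=\mathrm{sq}$, property (P1) gives the following table.

| Weights | Effect on $Z$ | Effect on $Z'$ |
|---|---|---|
| $\mathsf E_{\rho_1}$ | passes | passes |
| $\mathsf E_{\rho_2}$ | passes | removes |
| $\mathsf C_{\rho_3}$ | removes | passes |
| $\mathsf E_{\rho_3}$ | removes | removes |

Let $h^A$ have weights $\mathsf E_{\rho_2}$, and let $h^B$ have weights
$$\tfrac{1-r}2\,\mathsf E_{\rho_1}+\tfrac{1-r}2\,\mathsf E_{\rho_3}+r\,\mathsf C_{\rho_3}.$$
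Both use bandwidth $\sigma_*$. The real response of $\mathsf C_{\rho_3}$ lies in $(0,1]$, so Proposition 1(a) gives $r(h^A)=0$ and $r(h^B)\le r$.

Up to $O(\eta)$, the weights of $h^B$ map $Z+Z'$ to $Z'+\frac{1-r}2(Z-Z')$. Since $[\![Z-Z']\!]=\sqrt2$, equation (15) yields
$$[\![h^A-f_{\gamma Z}]\!]=O(\eta)D,\qquad[\![h^B-f_{\gamma Z'}]\!]\le\Big(\frac{1-r}{\sqrt2}+O(\eta)\Big)D. \tag{16}$$
When $r=0$, the second bound also holds for the weights $\mathsf E_{\rho_1}$ with bandwidth $\sigma'$.

**Step 5: conclusion.** Suppose $\tilde p$ attains $\Gamma$. Project it in $L^2$ onto the segment $\{f_c:|c|\le1\}$. This cannot increase its loss, and it makes all risks uniformly bounded. Apply (4) conditionally on each environment. Bounded convergence and Minkowski's inequality give
$$[\![\tilde p-p^A]\!]\le\sqrt\Gamma\,[\![h^A-p^A]\!],\qquad[\![\tilde p-p^B]\!]\le\sqrt\Gamma\,[\![h^B-p^B]\!].$$

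The joint law of $(\tilde p,Z,Z')$ is the same in both descriptions. By the triangle inequality, (P3) and (16),
$$\sqrt2\,D=[\![f_{\gamma Z}-f_{\gamma Z'}]\!]\le2\zeta D+\sqrt\Gamma\Big(\frac{1-r}{\sqrt2}+2\zeta+O(\eta)\Big)D .$$
Let $\eta\to0$. Taking $\zeta=0$ proves (a). Letting $\epsilon\to0$ in Step 3 proves (b).

For (c), draw the single point at time $t$ from $f_{V_t}$, independently given $V$, and take $\gamma=1$. Conditionally on $V$, this is an independent stream with densities $f_{V_t}$. Unconditionally, it is a stream with the constant density $f$ and $\psi(k)\le\lambda^k$.

By Step 4, the weights $\mathsf E_{\rho_1}$ have error $O(\eta)D$ for the first target, and $\mathsf E_{\rho_3}$ have error $O(\eta)D$ for the second. The targets are at distance $D$. The same argument gives $1\le\sqrt\Gamma\,O(\eta)$ for every $\eta$, which is impossible. ∎

Corollary 1 and Theorem 2 together answer Problem 3.

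**Corollary 2.** *For every dimension, floor, batch size $n\ge2$ and $r\in[0,1)$, the smallest factor attainable at ripple $r$ under Assumptions 1–2 is exactly*
$$\frac4{(1-r)^2}.$$
*In particular, no finite factor is attainable against all tunings. For anonymous particle streams obeying the same assumptions, the infimum of the attainable factors converges to $4/(1-r)^2$ as $n\to\infty$.*

## 5 Conclusion

Two independent points per batch suffice to tune a sliding window within a constant factor of an oracle, provided that the dependence between batches eventually fades. One point does not suffice. The optimal factor is four against exponential weights with a common bandwidth, and $4/(1-r)^2$ against tunings of ripple at most $r<1$. EMKDE attains these factors in real time without estimating the dependence.

These guarantees concern time-averaged MISE. We have not optimized the remainder in Theorem 1, and we report no numerical experiments. Three questions remain open: the exact factor against all non-increasing weights, the exact factor for anonymous particle streams at a fixed batch size, and an analogue for the test log-likelihood used in [1].
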